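# Weak $\implies$ Strong, Efficiently, from $(m/\gamma)^{1+\eta}$ Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that efficient boosting need not multiply the sample size by $1/\gamma^2$. Suppose a weak learner reaches accuracy $\frac12+\gamma$ from $m$ examples on every distribution. For each fixed $\eta>0$ we construct a polynomial-time black-box booster that reaches accuracy $0.99$ from $O((m/\gamma)^{1+\eta})$ examples. No exponent below 1 is possible, even with unlimited time. For $\gamma$ polynomially small in $m$, this answers a question of Blanc, Hayderi, Koch and Tan up to a factor $\gamma^{-\eta}$.

> *When you have eliminated the impossible, whatever remains, however improbable, must be the truth.* – Arthur Conan Doyle.

## 0. Introduction

How many more examples does it take to predict well than to predict slightly better than chance? If a class can be learned with advantage $\gamma$ from $m$ examples on every distribution, then its VC dimension is $O(m/\gamma)$. That many examples therefore suffice for accuracy $0.99$, but this argument supplies no efficient algorithm. Known efficient boosters use order $m/\gamma^2$ examples. Blanc et al. [2024, Remark 2.1] ask whether an efficient booster can attain the optimal overhead $1/\gamma$, or whether there is a computational–statistical gap.

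Our main result is that there is no polynomial gap. Polynomial-time boosting needs only $(m/\gamma)^{1+\eta}$ examples, for any constant $\eta>0$. We do not remove the factor $(m/\gamma)^\eta$, and section 5 spells out what remains open.

### 0.0 Informal overview (or, Boosting with made-up labels)

A conventional booster trains the weak learner on correct labels and combines the resulting hypotheses. Ours also trains it on invented labels and watches for failure. The construction has five steps.

**A. The shortfall.** The *shortfall* of a labelled set measures how far the weak learner falls below its guarantee on that set. It is never positive on correct labels. It is positive, on average, on $m/\gamma$ random labels.

**B. The score.** The *score* of a proposed label measures how much it raises the shortfall. We try greedily to keep the shortfall high using correct labels alone. The attempt must fail, and its failure implies
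$$\{\text{total score of true labels}\}\ll\{\text{total score of false labels}\}.$$
The whole score may sit on a handful of points. So we remove those points and repeat.

**C. Clauses.** Repetition risks overfitting, since the choice of points to remove leaks labels. We therefore remove a point together with the few others whose labels strongly affect its score, and we let those labels range over all possibilities. The result is a *clause*: a short list of proposed labels that are unlikely to be all true.

**D. Tiny advantage $\implies$ constant advantage.** The clauses cover a constant fraction of the sample, and their distribution barely depends on a typical label. They can therefore be used to predict a hidden label, with an advantage that does not depend on $m$ or $\gamma$.

**E. Weak $\implies$ strong.** Once the advantage is constant, conventional boosting is cheap.

### 0.1 Plan of the paper and contributions

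Section 1 proves two inequalities about relative entropy. Sections 2, 3 and 4 treat scores, clauses and boosting. Each gives its definitions, derives its theorem from supporting statements, and ends with their proofs.

The contributions are:

- A polynomial-time booster that uses $O((m/\gamma)^{1+\eta})$ examples at constant accuracy.
- A quasi-polynomial-time booster that uses $(m/\gamma)^{1+o(1)}$ examples.
- A way of reusing one sample over linearly many adaptive rounds while leaking little about a typical label.

### 0.2 Related work

Boosting is due to Schapire [1990], Freund [1995], and Freund and Schapire [1997]. Blanc et al. [2024] show that an overhead of about $1/\gamma^2$ is necessary when the weak learner works only on smooth distributions. Our weak learner works on all distributions. Larsen and Ritzert [2022], Alon et al. [2021] and da Cunha et al. [2026] bound sample complexity through the class of weak hypotheses. We assume nothing about that class.

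Vadhan [2017], Kothari and Livni [2018], and Daskalakis and Golowich [2024] turn tests that recognize random labels into learners. Their reductions raise the sample size to a power, a cube in the last two papers, which is too costly here.

Several ingredients are borrowed. Averaging an error over all labellings of fixed inputs is the soft falsifiability of Balduzzi [2014], a form of Rademacher complexity. Filling in unseen labels at random is the random playout method [Cesa-Bianchi and Shamir 2011]. Conditioning on a small set until no element remains heavy is the spreadness argument of Alweiss et al. [2021], which we soften as in the exponential mechanism [McSherry and Talwar 2007]. Average leave-one-out relative entropy was introduced by Feldman and Steinke [2018], and Blanc [2023] showed that subsampling controls it. The passage from leave-one-out error to expected error follows Haussler et al. [1994].

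### 0.3 Notation

We write $S\sim_pA$ when $S$ contains each element of $A$ independently with probability $p$. We write $t_+=\max(t,0)$. Relative entropy is measured in nats.

| | | | |
|---|---|---|---|
| weak sample size | $m$ | shortfall | $F$ |
| weak advantage | $\gamma$ | score, subsampled score | $f,\ \phi$ |
| the ratio $m/\gamma$ | $M$ | clause, maximum size | $Z,\ r$ |
| relative entropy | $\mathbf D$ | clause distribution | $\pi$ |

Labels are $\pm1$ throughout.

## 1. Tilted subsamples and two-stage sampling

The first lemma says that an average over subsamples depends weakly on most elements.

**Lemma 1.** *Let $B$ be finite, $0<p<1$ and $S\sim_pB$. Let $\psi:2^B\to[a,a']$ with $a>0$, and put $u_j=\mathbf E[\psi(S)\mathbf 1_{j\in S}]/\mathbf E\psi$. Then*
$$\mathbf E[\psi\mid j\in S]=\frac{u_j}{p}\,\mathbf E\psi,\qquad \mathbf E[\psi\mid j\notin S]=\frac{1-u_j}{1-p}\,\mathbf E\psi .$$
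*Moreover, for every $t\ge p$,*
$$\sum_{j:\,u_j\le t}(u_j-p)^2\le 2t\ln(a'/a).$$

*Proof.* The identities are Bayes' rule. Let $\nu$ have density $\psi/\mathbf E\psi$ with respect to the law of $S$. Its relative entropy from that law is at most $\ln(a'/a)$. The law of $S$ is a product measure, so the relative entropy is at least the sum of the marginal ones, $\sum_j\mathrm{kl}(u_j\|p)$.

The function $u\mapsto\mathrm{kl}(u\|p)$ and its derivative vanish at $p$, and its second derivative is at least $1/u$. Hence $\mathrm{kl}(u\|p)\ge(u-p)^2/(2t)$ for $u\le t$. ∎

Now take a finite set partitioned into cells, positive weights $w$, and a number $k\ge1$. Let $\Sigma(h)$ be the total weight of cell $h$. The **two-stage distribution** $\pi_w$ picks a cell with probability proportional to $\Sigma(h)^{1/k}$. It then picks an element of that cell with probability proportional to $w$.

**Lemma 2.** *If $w'=we^{\sigma}$ for a real function $\sigma$, then*
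$$\mathbf D[\pi_w\|\pi_{w'}]\le\mathbf E_{\pi_w}[e^\sigma-1-\sigma].$$

*Proof.* Expectations are under $\pi_w$. Put $v_h=\mathbf E[e^\sigma\mid h]=\Sigma'(h)/\Sigma(h)$. The unnormalized probabilities are $w\Sigma^{1/k-1}$ and $w'(\Sigma')^{1/k-1}$. The ratio of the second to the first is $Q=e^\sigma v_h^{1/k-1}$. Therefore
$$\mathbf D[\pi_w\|\pi_{w'}]=\ln\mathbf EQ-\mathbf E\ln Q\le\mathbf E[Q-1-\ln Q].$$
Conditionally on $h$, the last expression equals
$$v_h^{1/k}-1+\left(1-\tfrac1k\right)\ln v_h-\mathbf E[\sigma\mid h].$$
Since $v^{1/k}-1\le(v-1)/k$ and $\ln v\le v-1$, this is at most $v_h-1-\mathbf E[\sigma\mid h]$. Average over $h$. ∎

## 2. Scores

This section extracts from the weak learner a signal that is sparse but reliable.

### 2.0 Setup

Let $\mathcal C$ be a class of functions $X\to\{\pm1\}$. Let $m\ge1$, $0<\gamma\le\frac13$ and $M=m/\gamma$. A **weak learner** $\mathsf L$ is a randomized algorithm that maps $m$ labelled examples to a hypothesis $X\to\{\pm1\}$. We allow either of the usual guarantees:

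- **W1.** For every $c\in\mathcal C$ and every distribution on $X$, the expected accuracy is at least $\frac12+\gamma$.
- **W2.** For every $c\in\mathcal C$ and every distribution on $X$, the accuracy is at least $\frac12+\gamma$ with probability at least $\frac23$.

The booster knows $m$, $\gamma$ and which guarantee holds. It knows nothing else about $\mathcal C$.

Let $\tau$ bound the length of an example and the running times of $\mathsf L$ and its hypotheses. On inputs that no concept explains, we cut off the computation after $\tau$ steps and default to the prediction $+1$. Nothing else is assumed about such inputs.

Fix $c\in\mathcal C$ and points $x_1,\dots,x_n$, with repetitions allowed. Put $y_i=c(x_i)$. A **literal** is a pair $(i,b)\in[n]\times\{\pm1\}$. It is *true* if $b=y_i$ and *false* otherwise. A **labelling** is a set of literals with distinct indices. The true labelling of $S\subseteq[n]$ is $S^y=\{(i,y_i):i\in S\}$.

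Finally, fix $p,q\in(0,\frac12]$ with
$$pqn\ge32M.\tag{1}$$
In particular $n\ge32/\gamma$.

### 2.1 The shortfall

**Definition A (shortfall).** For a nonempty labelling $W$, let $P_W$ be the law of $(x_i,b)$ for a uniformly random $(i,b)\in W$. Run $\mathsf L$ on $m$ independent draws from $P_W$, and let $\mathrm{acc}$ be the accuracy of its output under $P_W$. For empty $W$ set $\mathrm{acc}=1$. The **shortfall** is
$$F(W)=\begin{cases}\frac12+\gamma-\mathbf E[\mathrm{acc}]&\text{under W1},\\[2pt] \frac23-\Pr[\mathrm{acc}\ge\frac12+\gamma]&\text{under W2}.\end{cases}\tag{A}$$

Always $F\ge-\frac12$. The guarantee on $\mathsf L$ gives
$$F(S^y)\le0\quad\text{for every }S\subseteq[n].\tag{2}$$
One run of $\mathsf L$ gives an unbiased estimate of $F(W)$, with values in a fixed interval of length 1.

### 2.2 The score

**Definition B (score).** The **sweep** of a labelling $W$ starts with $K=\emptyset$ and visits the indices of $W$ in increasing order.

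At index $i$, let $R_i$ be a random labelling that includes each later index of $W$ independently with probability $q$, with an independent uniform label. For $b=\pm1$, put
$$g_i(b)=\mathbf E_{R_i}\big[F(K\cup\{(i,b)\}\cup R_i)-F(K\cup R_i)\big].$$
For both values of $b$, the sweep averages $\lceil(16n/\gamma)^2\rceil$ independent unbiased estimates of $g_i(b)$, obtaining $\hat g_i(b)\in[-1,1]$. It then takes the literal $(i,b)$ that belongs to $W$, and adds it to $K$ if $\hat g_i(b)>0$.

The **score** of a literal $\ell=(i,b)\in W$ is
$$f(W,\ell)=\mathbf E\big[\hat g_i(b)_+\big]\in[0,1].\tag{B}$$
For $A\subseteq[n]$ and $i\in A$, the **subsampled score** of $\ell=(i,b)$ is
$$\phi_A(\ell)=n^{-2}+\mathbf E_{S\sim_pA\setminus\{i\}}\,f(S^y\cup\{\ell\},\ell).$$

A sweep takes time $\mathrm{poly}(n,\tau)$. It computes both $\hat g_i(1)$ and $\hat g_i(-1)$ before it reads the label at $i$.

### 2.3 Weakly learnable $\implies$ False literals stand out

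**Theorem B′.** *For every $A\subseteq[n]$ with $|A|\ge n/2$,*
$$\sum_{i\in A}\phi_A(i,y_i)\le q\sum_{i\in A}\phi_A(i,-y_i).$$

*Proof.* Apply Proposition 4 to $U\sim_pA$ and take expectations. By Lemma 3, the right side of Proposition 4 has expectation at least $\gamma/2-\gamma/4=\gamma/4$. On the left side, index $i$ appears with probability $p$, and the rest of $U$ is then a $p$-subsample of $A\setminus\{i\}$. Thus
$$\sum_{i\in A}\big[q\,\phi_A(i,-y_i)-\phi_A(i,y_i)\big]\ge\frac{\gamma}{4p}-\frac{|A|}{n^2}\ge\frac\gamma4-\frac1n\ge0.\qquad∎$$

The theorem holds for *every* large $A$. It therefore applies however $A$ was chosen.

### 2.4 Proofs

For $U\subseteq[n]$, let $G(U)=\mathbf EF(R)$, where $R$ includes each index of $U$ independently with probability $q$, with an independent uniform label.

**Lemma 3 (random labels cause a shortfall).** *If $|A|\ge n/2$, then $\mathbf E_{U\sim_pA}G(U)\ge\gamma/4$.*

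*Proof.* The expectation is $\mathbf EF(R)$, where $R$ now includes each index of $A$ with probability $pq$.

First condition on the index set of $R$, and suppose $|R|\ge M$. In the experiment of Definition A, condition also on the indices drawn for training, their labels, and the coins of $\mathsf L$. This fixes the hypothesis $H$. At most $m$ indices were drawn, so
$$\mathrm{acc}=\frac12+\frac1{2|R|}\sum_{(i,b)\in R}bH(x_i)\le\frac12+\frac\gamma2+\Xi,$$
where $\Xi$ is the contribution of the undrawn indices. Their labels are still independent and uniform, so $\Xi$ is symmetric about zero.

Hence $\mathbf E[\mathrm{acc}]\le\frac12+\frac\gamma2$ and $\Pr[\mathrm{acc}\ge\frac12+\gamma]\le\frac12$. Averaged over the labels, the shortfall is at least $\gamma/2$ under W1, and at least $\frac16\ge\gamma/2$ under W2.

By (1), $|R|$ is binomial with mean $\mu\ge16M$. Chebyshev's inequality gives $\Pr[|R|<M]\le4/\mu\le\gamma/4$. Since $F\ge-\frac12$, we conclude that $\mathbf EF(R)\ge\gamma/2-\gamma/4$. ∎

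**Proposition 4 (the sweep inequality).** *For $U\subseteq[n]$, let $U^{y,i}$ be $U^y$ with the label at $i$ flipped. Then*
$$\sum_{i\in U}\Big[q\,f\big(U^{y,i},(i,-y_i)\big)-f\big(U^y,(i,y_i)\big)\Big]\ge2G(U)-\frac\gamma4 .$$

*Proof.* Sweep $U^y$. Track the expected shortfall of $K$ together with a random labelling, at rate $q$, of the unvisited indices. This potential starts at $G(U)$. It ends at $F(K)$, which is at most 0 by (2).

Let $K$ be the current set just before index $i$ is visited, and put $\Phi=\mathbf EF(K\cup R_i)$. Before the visit, the potential is $\Phi+\frac q2(g_i(y_i)+g_i(-y_i))$. Afterwards, it is $\Phi+\mathbf 1[\hat g_i(y_i)>0]\,g_i(y_i)$. Telescoping gives
$$G(U)\le\sum_{i\in U}\Big[\frac q2\big(g_i(y_i)+g_i(-y_i)\big)-\mathbf 1[\hat g_i(y_i)>0]\,g_i(y_i)\Big].$$

We have $\mathbf E|\hat g_i(b)-g_i(b)|\le\gamma/(16n)$. So replacing $g$ by $\hat g$ changes the expected sum by at most $\gamma/8$. After the replacement, the term at $i$ is at most
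$$\frac q2\,\hat g_i(-y_i)_+-\Big(1-\frac q2\Big)\hat g_i(y_i)_+\le\frac12\big[q\,\hat g_i(-y_i)_+-\hat g_i(y_i)_+\big].$$

The sweeps of $U^y$ and $U^{y,i}$ have the same law up to and including the computation of $\hat g_i$. The expectations of $\hat g_i(-y_i)_+$ and $\hat g_i(y_i)_+$ are therefore the two scores in the statement. ∎

## 3. Clauses

This section spreads the signal of Theorem B′ over a constant fraction of the sample.

### 3.0 Setup

Fix integers $r\ge5$ and $n\ge2$, and set
$$k=\lceil3\log_2n\rceil,\qquad\beta=2^{-2r-15}k^{-3},\qquad p=\frac\beta2(4n^2)^{-1/(r-1)},\qquad q=2^{-r-1}\Big(\frac\beta2\Big)^{r-1}.\tag{3}$$
Call $n$ **admissible** if (1) holds for these values. We assume this throughout the section. It implies $n\ge1/\beta$. We will also use $2^k\ge n^3$ and $\ln(1+n^2)\le k$.

### 3.1 The clause distribution

A **clause** on $A\subseteq[n]$ is a labelling $Z$ with indices in $A$ and $1\le|Z|\le r$, together with a distinguished literal $h\in Z$. We call $h$ the *head* and $Z\setminus\{h\}$ the *tail*. Write $I(Z)$ for the index set. Any of the literals may be false. Each head has at most $(2n)^{r-1}\le2^{k(r-1)}$ possible tails.

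**Definition C (clause distribution).** For a clause $Z$ with head $h$, put
$$\phi_A(Z)=n^{-2}+\mathbf E_{S\sim_pA\setminus I(Z)}\,f(S^y\cup Z,h),\qquad w_A(Z)=\Big[\Big(\frac p\beta\Big)^{|Z|-1}\phi_A(Z)\Big]^k.\tag{C}$$
The **clause distribution** $\pi_A$ is the two-stage distribution with weights $w_A$ and one cell for each head.

For $j\in[n]$, define $\phi_A^{(j)}$, $w_A^{(j)}$ and $\pi_A^{(j)}$ in the same way, but with $S\sim_pA\setminus(I(Z)\cup\{j\})$.

The distribution $\pi_A^{(j)}$ does not depend on $y_j$. Its clauses may still contain the index $j$, with either label.

**Remark 1 (the role of the tail).** The score of a head may depend strongly on a few labels. The weights reward moving such indices into the tail, where both of their labels are tried. This is why the distribution depends so little on the true ones.

### 3.2 The vote

The **clause process** starts from $A_1=[n]$ and runs for $T=\lfloor n/(2r)\rfloor$ rounds. In round $t$ it draws $Z_t\sim\pi_{A_t}$ and sets $A_{t+1}=A_t\setminus I(Z_t)$. Always $|A_t|\ge n/2$.

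Let $\mathbb P$ be the law of $(Z_1,\dots,Z_T)$. Let $\mathbb P^{(j)}$ be its law when $\pi^{(j)}$ is used in place of $\pi$.

The **vote** $V_j$ is zero if no drawn clause contains the index $j$. Otherwise, suppose that $(j,b)$ lies in a drawn clause of size $s$, and that $e$ of the *other* literals of this clause are false. Then
$$V_j=-b\cdot a(s,e),\qquad a(s,e)=2^{-s}\binom{s-1}{e}^{-1}\sum_{i>e}\binom si\in[0,1].$$
The vote is a function of the clauses and of the labels other than $y_j$.

The coefficients are proportional to differences of hitting times for a random walk on the cube. Daskalakis and Golowich [2024] also use hitting times to predict a hidden label.

### 3.3 Tiny advantage $\implies$ Constant advantage

**Theorem D.** *If $n$ is admissible, there is a randomized learner that uses $n-1$ examples and outputs a hypothesis $H$ with*
$$\mathbf E\big[c(x)H(x)\big]\ge2^{-r-4}\tag{D}$$
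*for every $c\in\mathcal C$ and every distribution on $X$. Evaluating $H$ takes time $n^{r+O(1)}\mathrm{poly}(\tau)$.*

*Proof.* Given a test point, insert it among the training examples at a uniformly random position $j$. Sample clauses from $\mathbb P^{(j)}$, approximately, using Lemma 8. Predict $+1$ with probability $(1+V_j)/2$. None of this uses $y_j$. Drawing all the coins in advance turns the procedure into a deterministic hypothesis $H$.

The $n$ points are i.i.d. and independent of $j$. It therefore suffices to fix the points and bound the average of $\mathbf E[y_jV_j]$ over $j$.

Consider $\mathbb P$ first. The drawn clauses are disjoint, and $s2^{-s}\ge r2^{-r}$ for $1\le s\le r$. Also $Tr\ge n/4$. Lemma 5 and Proposition 6 give
$$\frac1n\sum_j\mathbf E_{\mathbb P}[y_jV_j]\ge\frac Tn\big(r2^{-r}-r2^{-r-1}\big)\ge2^{-r-3}.$$

Next, the chain rule for relative entropy and Proposition 7 give
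$$\sum_j\mathbf D[\mathbb P\|\mathbb P^{(j)}]=\mathbf E_{\mathbb P}\sum_{t=1}^T\sum_j\mathbf D\big[\pi_{A_t}\big\|\pi^{(j)}_{A_t}\big]\le T\,2^{-2r-10}.$$
By Pinsker's inequality, replacing $\mathbb P$ by $\mathbb P^{(j)}$ changes $\mathbf E[y_jV_j]$ by at most $\sqrt{2\mathbf D[\mathbb P\|\mathbb P^{(j)}]}$. By Jensen's inequality and $2T\le n$, the average change is at most $2^{-r-5}$.

Finally, approximate sampling costs at most $1/n\le2^{-r-5}$. What remains is at least $2^{-r-4}$. ∎

### 3.4 Proofs

The votes gain on every clause that contains a false literal.

**Lemma 5.** *If a drawn clause $Z$ has $s$ literals, of which $d$ are false, then*
$$\sum_{j\in I(Z)}y_jV_j=s\big(2^{-s}-\mathbf 1[d=0]\big).$$

*Proof.* If $d\ge1$, the false literals contribute
$$d\,a(s,d-1)=s2^{-s}\binom sd^{-1}\sum_{i\ge d}\binom si .$$
If $d<s$, the true literals contribute
$$-(s-d)\,a(s,d)=-s2^{-s}\binom sd^{-1}\sum_{i>d}\binom si ,$$
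and the right side also gives the correct value, zero, when $d=s$. For $d\ge1$ the two contributions add up to $s2^{-s}$. For $d=0$ only the second is present, and it equals $-s(1-2^{-s})$. ∎

Almost every clause does contain a false literal.

**Proposition 6.** *If $|A|\ge n/2$, a clause drawn from $\pi_A$ consists only of true literals with probability at most $2^{-r-1}$.*

*Proof.* Let $h$ be a true head. Write $\Sigma(h)$ for the total weight of its clauses, and $\Sigma_0(h)$ for the weight of those whose tails are entirely true.

Let $Z$ be one of the latter. The subsample in the definition of $\phi_A(h)$ contains the indices of the tail with probability $p^{|Z|-1}$. Restricting to that event gives
$$p^{|Z|-1}\phi_A(Z)\le\phi_A(h).$$
Hence $w_A(Z)\le(\beta^{-(r-1)}\phi_A(h))^k$. Counting tails, we obtain
$$\Sigma_0(h)^{1/k}\le(2/\beta)^{r-1}\phi_A(h).$$

Now $\Sigma_0(h)\Sigma(h)^{1/k-1}\le\Sigma_0(h)^{1/k}$. Also $\Sigma(h')^{1/k}\ge\phi_A(h')$ for every head $h'$, by considering the empty tail. The probability in question is therefore
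$$\frac{\sum_{h\text{ true}}\Sigma_0(h)\Sigma(h)^{1/k-1}}{\sum_{h'}\Sigma(h')^{1/k}}\le\Big(\frac2\beta\Big)^{r-1}\frac{\sum_{h\text{ true}}\phi_A(h)}{\sum_{h'\text{ false}}\phi_A(h')}\le\Big(\frac2\beta\Big)^{r-1}q=2^{-r-1},$$
by Theorem B′ and (3). ∎

The next proposition is the heart of the argument. It bounds the combined influence of *all* the labels on one round.

**Proposition 7.** *For every nonempty $A\subseteq[n]$,*
$$\sum_{j=1}^n\mathbf D\big[\pi_A\big\|\pi_A^{(j)}\big]\le2^{-2r-10}.$$

*Proof.* Put $\sigma_j(Z)=k\ln\big(\phi_A^{(j)}(Z)/\phi_A(Z)\big)$. By Lemma 2, the sum is at most
$$\mathbf E_{Z\sim\pi_A}\sum_j\big(e^{\sigma_j(Z)}-1-\sigma_j(Z)\big).\tag{4}$$
Only indices $j\in A\setminus I(Z)$ contribute. Both versions of $\phi$ lie in $[n^{-2},1+n^{-2}]$, so $|\sigma_j|\le k^2$.

Fix $Z$ with head $h$. Apply Lemma 1 to $\psi(S)=n^{-2}+f(S^y\cup Z,h)$ on $B=A\setminus I(Z)$. With the numbers $u_j$ of that lemma,
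$$\sigma_j=k\ln\frac{1-u_j}{1-p}.$$
Call $j\in B$ *light* for $Z$ if $u_j\le2\beta$, and *heavy* otherwise.

*Light indices.* Here $|\sigma_j|\le2k|u_j-p|\le4k\beta\le1$. Hence $e^{\sigma_j}-1-\sigma_j\le\sigma_j^2\le4k^2(u_j-p)^2$. By Lemma 1 with $t=2\beta$, the light indices together contribute at most
$$4k^2\cdot4\beta\ln(1+n^2)\le16k^3\beta=2^{-2r-11}.$$

*Heavy indices.* Here $\sigma_j<0$, so each contributes at most $-\sigma_j\le k^2$. We bound their expected number, conditionally on the head $h$.

Suppose that $|Z|<r$ and that $j$ is heavy for $Z$. Then $Z'=Z\cup\{(j,y_j)\}$ is a clause with the same head. The first identity of Lemma 1 gives $\phi_A(Z')=(u_j/p)\phi_A(Z)$, and so
$$w_A(Z')=(u_j/\beta)^k\,w_A(Z)\ge2^kw_A(Z).$$
Each $Z'$ arises from fewer than $r$ pairs $(Z,j)$. Summing over clauses with head $h$,
$$\sum_{|Z|<r}w_A(Z)\cdot\#\{j\text{ heavy for }Z\}\le r2^{-k}\Sigma(h).$$

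The clauses of size exactly $r$ with head $h$ have total weight at most
$$2^{k(r-1)}\Big[2\Big(\frac p\beta\Big)^{r-1}\Big]^k=\Big(\frac1{2n^2}\Big)^k\le2^{-k}\Sigma(h).$$
Here we used (3) and $\Sigma(h)\ge\phi_A(h)^k\ge n^{-2k}$. Each such clause has at most $n$ heavy indices.

The expected number of heavy indices is thus at most $(r+n)2^{-k}\le2/n^2$. Their contribution to (4) is at most $2k^2/n^2\le2k^2\beta\le2^{-2r-11}$. Adding the two contributions finishes the proof. ∎

It remains to run the process efficiently.

**Lemma 8.** *Given the points and all labels except $y_j$, one can sample from a distribution within total variation distance $1/(2n)$ of $\mathbb P^{(j)}$ in time $n^{r+O(1)}\mathrm{poly}(\tau)$.*

*Proof.* In each round there are at most $(2n)^r\le n^{r+1}$ clauses. For each of them, $\phi_A^{(j)}(Z)-n^{-2}$ is the mean of a $[0,1]$-valued variable that a single sweep produces.

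Put $\zeta=1/(6kn^2)$, and recall that $\phi_A^{(j)}\ge n^{-2}$. By Hoeffding's inequality and a union bound, $n^{O(1)}$ sweeps per clause estimate every $\phi_A^{(j)}(Z)$ within a factor $e^{\pm\zeta}$, except with probability $1/(3n^2)$.

When the estimates are this accurate, every clause probability computed from them is correct within a factor $e^{\pm2k\zeta}$. This costs at most $2k\zeta=1/(3n^2)$ in total variation. Arithmetic with polynomially many bits costs at most the same again. The error is therefore at most $n^{-2}$ per round, and there are at most $n/2$ rounds. ∎

## 4. Boosting

### 4.0 Setup

A **booster** receives $\varepsilon,\delta\in(0,\frac12)$, black-box access to $\mathsf L$, and independent examples labelled by an unknown $c\in\mathcal C$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$. Our time bounds cover both training and evaluating that hypothesis. The booster's **overhead** is its sample size divided by $m$, at constant $\varepsilon$ and $\delta$.

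### 4.1 Weak $\implies$ Strong

**Theorem E (main theorem).** *For every integer $r\ge5$ there is a number*
$$n\le M^{1+2/(r-3)}\,(2^r\log_2M)^{O(r)}\tag{E}$$
*and a booster that uses*
$$O\Big(\frac{4^rn}{\varepsilon}\log^2\frac n{\varepsilon\delta}\Big)$$
*examples and time $n^{r+O(1)}\mathrm{poly}(\tau,1/\varepsilon,\log(1/\delta))$. All implied constants are absolute.*

*Proof.* Lemma 9 provides an admissible $n$ satisfying (E). Theorem D then gives a learner with expected correlation $\theta=2^{-r-4}$. Apply Lemma 10 to it, noting that $1/\theta\le n$. ∎

**Corollary E′.** *Let $\varepsilon$ and $\delta$ be constants.*

1. *For every fixed $\eta\in(0,1]$, boosting is possible from $O((m/\gamma)^{1+\eta})$ examples in time $(m/\gamma)^{O(1/\eta)}\mathrm{poly}(\tau)$, up to constant factors depending on $\eta$.*
2. *If $\gamma\le m^{-\alpha}$ for a constant $\alpha>0$, then overhead $O(\gamma^{-1-\eta})$ is possible in polynomial time, for every fixed $\eta>0$.*
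3. *Boosting is possible from $M\exp(O(\log^{2/3}M))$ examples in time $M^{O(\log^{1/3}M)}\mathrm{poly}(\tau)$.*

*Proof.* For part 1, take $r=3+\lceil4/\eta\rceil$. For part 2, note that $M\le\gamma^{-1-1/\alpha}$, and apply part 1 with $\min(\eta,1)/(1+1/\alpha)$. For part 3, take $r=4+\lceil\log_2^{1/3}M\rceil$. ∎

**Remark 2 (the exponent is optimal).** Overhead $\Omega(1/\gamma)$ is necessary whatever the running time [Blanc et al. 2024]. Under W1 the reason is short. Let $\gamma\le\frac1{32}$, and take all functions on $d=\lfloor M/16\rfloor$ points. The points of mass at least $1/(2d)$ carry at least half the mass. So $m$ examples reveal expected mass at least $\frac12(1-e^{-m/(2d)})\ge m/(8d)\ge2\gamma$. Memorizing them and guessing elsewhere satisfies W1. Learning the class to small constant error takes $\Omega(d)$ examples [Ehrenfeucht et al. 1989].

### 4.2 Proofs

**Lemma 9.** *Some admissible $n$ satisfies* (E).

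*Proof.* By (3), condition (1) holds as soon as
$$n^{(r-3)/(r-1)}\ge2^{r+7}\big(2^{2r+16}k^3\big)^rM.$$
Let $\Lambda=2^r\log_2M$, and take $n=\lceil(M\Lambda^{Cr})^{(r-1)/(r-3)}\rceil$ for a constant $C\ge2$. The left side is at least $M\Lambda^{Cr}$. Since $k=O(Cr^2\log_2M)$, the right side is at most $M\Lambda^{O(r\log C)}$. A large enough absolute constant $C$ therefore works. ∎

The last step is standard. It combines boosting by resampling [Freund 1995; Freund and Schapire 1997] with the compression bound of Littlestone and Warmuth [1986].

**Lemma 10.** *Suppose a learner uses at most $n$ examples and has expected correlation at least $\theta$ with the target on every distribution. Then error $\varepsilon$ can be reached with probability $1-\delta$ from*
$$N=O\Big(\frac n{\theta^2\varepsilon}\log^2\frac n{\theta\varepsilon\delta}\Big)$$
*examples. The procedure makes $\mathrm{poly}(N)$ calls to the learner and its hypotheses, and takes $\mathrm{poly}(N)$ further steps.*

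*Proof.* Put $\lambda=\theta/2$, $B=\lceil2\lambda^{-2}\ln(2N)\rceil$ and $J=\lceil\lambda^{-1}\ln(2B/\delta)\rceil$. Draw $N$ examples. Independently, draw $J$ random seeds for each of $B$ rounds.

In round $t$, give example $i$ the weight $\exp(-\lambda y_i\sum_{s<t}H_s(x_i))$. With each of the round's seeds, run the learner on a fresh resample from the weighted examples. Let $H_t$ be an output whose weighted correlation is at least $\lambda$. Correlations are at most 1, so each run succeeds with probability at least $\lambda$. Every round therefore succeeds, except with total probability $\delta/2$.

A successful round multiplies the total weight by at most $\cosh\lambda-\lambda\sinh\lambda\le1-\lambda^2/2$. After $B$ rounds the total weight is below 1. The majority vote of $H_1,\dots,H_B$ is then correct on all $N$ examples.

Given the seeds, the vote is determined by at most $Bn$ of the examples and by $B$ choices of seed. There are at most $(N^nJ)^B$ ways to choose these. For a fixed choice, a vote with error above $\varepsilon$ is correct on all the remaining examples with probability at most $e^{-\varepsilon(N-Bn)}$. The union bound is at most $\delta/2$ when
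$$\varepsilon(N-Bn)\ge B(n\ln N+\ln J)+\ln(2/\delta),$$
which holds for some $N$ of the stated order. ∎

## 5. Discussion

The bound $O(m/\gamma)$ on the VC dimension rests on one observation: a weak learner cannot keep its promise on most labellings of $m/\gamma$ points. Such failures can be observed by running the weak learner. Our booster turns them into predictions, and so recovers almost all of the bound efficiently.

The guarantee is used on distributions supported on small, adaptively chosen subsets of the sample. These are far from smooth, so the lower bound for smooth boosting does not apply. The booster also calls the weak learner far more often than AdaBoost does. It saves examples, not calls.

Two questions remain open.

- **Q1. Exact overhead.** Can a polynomial-time booster attain overhead $O(1/\gamma)$, or $\gamma^{-1}\mathrm{polylog}(m/\gamma)$? Our time exponent grows as $\eta\to0$, because we enumerate all clauses of size $O(1/\eta)$.
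- **Q2. Large advantage.** Our excess factor depends on $m$ as well as $\gamma$. When $1/\gamma=m^{o(1)}$, our polynomial-time bound does not improve on $m/\gamma^2$. Can the excess be made to depend on $\gamma$ alone?

For polynomially small advantage, the exponent of the overhead is now determined. Its infimum over polynomial-time boosters is 1, the same as over all boosters.
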